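# Entropic Convex Relaxations and the Limit of Penalty Duality in Decentralized Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a finite-dimensional convex program that bounds from below the optimal cost of a finite-horizon decentralized linear-quadratic control problem. The number of controllers, the pattern of measurement sharing and the polyhedral constraints are arbitrary. The noise in the measurements must be nondegenerate, and the disturbance elliptically contoured with finite variance and entropy. The program contains one determinant inequality for each ordering of the decisions. A version of polynomial size dominates the bound of Lin and Bitar. For unconstrained problems with strictly convex cost, it improves that bound whenever the bound is not exact.

Our main result concerns unconstrained Gaussian problems with strictly convex cost in which each decision affects the information of the next. For $m$ jointly controlled copies of such a system, the best bound obtainable from the perfect information relaxation with arbitrary zero-mean penalties is $m$ times the value of the full program, plus $o(m)$. For other information structures, the same value is recovered by adding noisy links and letting their gain tend to zero. As a consequence, strong duality with zero-mean penalties fails for three decision makers.

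## I. Introduction

A decentralized control problem with partially nested information reduces to a static team [2], which is convex when the cost and constraints are. Without partial nestedness, controllers can signal through the plant, and optimal policies need not be affine [4]. A lower bound on the optimal cost is then needed to judge a proposed controller.

Lin and Bitar [1] obtain a general bound by enlarging the information structure until it is partially nested and relaxing the result to a conic program. Their relaxation treats signaling as free, however weak the coupling that carries it. Information-theoretic arguments do charge for signaling [5]–[8], but they were developed for Witsenhausen's counterexample and related problems. Lin and Bitar note that it is not apparent how to turn these arguments, or the linear programming relaxations of [9], into tractable bounds for general systems.

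There is also a systematic way to charge for information. In the duality theory of Rogers [11] and Brown, Smith and Sun [12], the controller sees the whole disturbance and pays a penalty. The standard penalties have mean zero under every admissible policy, and in centralized control they close the duality gap. For decentralized control, this raises two questions: how strong is the best such bound, and can it be computed?

*Summary of Results:* Theorem 1 extends the information-theoretic bounds to the model of [1], assuming nondegenerate noise with finite entropy. Theorem 2 identifies the value of the resulting program with the limit, per copy, of the best penalty bound for many copies of the system. It assumes Gaussian noise, a strictly convex cost, no constraints, and that each decision affects the information of the next. The number of decisions and all dimensions are arbitrary. Corollary 2 covers the remaining information structures in a weaker sense. Corollary 3 exhibits a duality gap, so the program does not in general compute the optimal cost itself.

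The closest earlier bounds are the data processing relaxation of Kulkarni and Coleman [8] and the bound of Grover and Sahai [6]. The latter follows from one of our inequalities. Determinant programs arise in rate-limited control [14], and our change of variables is a form of Witsenhausen's static reduction [13].

The proof of Theorem 2 constructs a non-signaling strategy; see [10] for non-signaling relaxations of teams. It uses the coordinates of Collins and Gisin [18] and the fact that non-signaling kernels are signed mixtures of deterministic ones [19]. Letting the kernel test typicality is an idea from non-signaling channel coding [15]–[17]. Those papers treat particular channel models. We know of no earlier determination of the limit for dynamic teams with arbitrarily many decisions.

*Notation:* We write $[k]=\{1,\dots,k\}$, $[0]=\emptyset$ and $S+k=S\cup\{k\}$. Index sets used as subscripts select subvectors and submatrices. Differential entropy is denoted by $h$. Empty determinants equal one.

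## II. Problem Formulation

### A. System Model

There are $K$ *stations*, each making one decision $u_k\in\mathbb R^{d_k}$. The disturbance $\xi\in\mathbb R^n$ and the output $y\in\mathbb R^n$ satisfy

$$y=\xi+Du,\qquad u_k=\gamma_k(y_{I_k}).\tag{1}$$

Here $I_k\subseteq[n]$ lists the outputs available to station $k$, and $\gamma_k$ is a Borel function. Let $D_{I,k}$ be the block of $D$ mapping $u_k$ to $y_I$. Causality means that

$$D_{I_j,k}=0\quad\text{for } j\le k.\tag{2}$$

For a set $S$ of stations, put $I(S)=\bigcup_{k\in S}I_k$, $y^S=y_{I(S)}$ and $\xi^S=\xi_{I(S)}$.

The state-space model of [1] takes this form whenever the matrix $P$ mapping disturbances to purified outputs has full row rank. This is what we mean by *nondegenerate noise*. It holds, for example, if every measurement noise matrix $H(t)$ has full row rank. To obtain (1), create one station for each subsystem and time, remove known offsets, and complete $P$ to an invertible matrix by adding unobserved outputs. Then take the purified output as the new disturbance.

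### B. Disturbance Model

**Assumption 1.** The disturbance is elliptically contoured. It has a density $p$, finite second moments and finite entropy.

This assumption holds throughout. It implies that the conditional expectation of $\xi$ given any subvector is affine [21]. Define

$$\zeta=(1,\xi),\qquad M=\mathbf E[\zeta\zeta^{\mathsf T}]\succ0,\qquad \kappa=\frac{e^{2h(\xi)}}{(2\pi e)^n}>0.$$

For Gaussian $\xi$, we have $\kappa=\det\operatorname{Cov}(\xi)$.

### C. Decentralized Control Design

After eliminating the state, the cost is $c(\xi,u)=(\zeta,u)^{\mathsf T}R\,(\zeta,u)$ with $R\succeq0$. We call it *strictly convex* if $R_{uu}\succ0$. A policy is *admissible* if it generates a square-integrable input. The problem is

$$J^*=\inf\big\{\mathbf E\,c(\xi,u)\ :\ \gamma\text{ admissible},\ \ F_\zeta\zeta+F_uu\le0\ \text{a.s.}\big\}.\tag{3}$$

It is *unconstrained* if the inequalities are absent.

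## III. Preliminaries

### A. A Change of Variables

Let $\sigma=(\sigma_1,\dots,\sigma_K)$ be any ordering of the stations. It need not agree with the *natural* ordering $(1,\dots,K)$. Put $S_i=\{\sigma_1,\dots,\sigma_i\}$ and partition $[n]$ into the blocks

$$b_i=I(S_i)\setminus I(S_{i-1})\quad(i\le K),\qquad b_{K+1}=[n]\setminus I([K]).$$

A *test density* for $\sigma$ is a product of Borel conditional probability densities,

$$r(y,u)=\prod_{i=1}^{K+1}r_i\big(y_{b_i}\mid y^{S_{i-1}},u_{S_{i-1}}\big).$$

It is *Gaussian* if each $r_i$ is Gaussian with affine mean and constant positive definite covariance.

**Lemma 1.** Under every policy $\gamma$, the output has density $p(y-D\gamma(y))$. For every test density $r$,

$$\mathbf E\big[r(y,u)/p(\xi)\big]\le1,$$

with equality if $p$ is everywhere positive.

*Proof.* Use the blocks of the natural ordering. By (2), $\xi_{b_i}$ equals $y_{b_i}$ minus a function of the earlier blocks of $y$. The map $y\mapsto y-D\gamma(y)$ is therefore a Borel bijection, and it preserves Lebesgue measure by Fubini's theorem. This proves the first claim.

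The expectation is the integral of $r(y,\gamma(y))$ over the set where $p(y-D\gamma(y))>0$. For any ordering, $u_{S_{i-1}}$ is a function of $y^{S_{i-1}}$. Integrating its blocks from last to first gives $\int r(y,\gamma(y))\,dy=1$. ∎

### B. The Partially Nested Relaxation

Write $j\to k$ if $D_{I_k,j}\ne0$. Let $A_k$ consist of $k$ and all stations with a directed path to $k$. By induction, $u_k$ is a function of $\xi^{A_k}$ under every policy.

Let $\mathcal L$ be the space of matrices $Q$ such that each $Q_k\zeta$ depends only on $(1,\xi^{A_k})$. Let $\mathcal C$ be the closed convex cone generated by the support of $\zeta$. For the ellipsoidal supports of [1], it is a linear image of a second-order cone. Consider the program

$$
\begin{aligned}
\text{minimize}\quad&\operatorname{Tr}(RX)\\
\text{subject to}\quad&X=\begin{bmatrix}M&MQ^{\mathsf T}\\QM&U\end{bmatrix}\succeq0,\qquad Q\in\mathcal L,\\
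&\text{every column of }-M(F_\zeta+F_uQ)^{\mathsf T}\text{ lies in }\mathcal C,
\end{aligned}\tag{4}
$$

and denote its value by $J^d$. The next lemma is the argument of [1], written in terms of moments.

**Lemma 2.** For every policy feasible in (3), the second moment matrix of $(\zeta,u)$ is feasible in (4).

*Proof.* Let $Q_k\zeta$ be the least squares projection of $u_k$ onto $(1,\xi^{A_k})$. The residual is a function of $\xi^{A_k}$ and is orthogonal to the affine function $\mathbf E[\zeta\mid\xi^{A_k}]$. It is therefore orthogonal to $\zeta$, so $\mathbf E[u\zeta^{\mathsf T}]=QM$. The slack $s=-F_\zeta\zeta-F_uu$ is nonnegative, so the columns of $\mathbf E[\zeta s^{\mathsf T}]$ lie in $\mathcal C$. ∎

The objective of (4) equals

$$\mathbf E\,c(\xi,Q\zeta)+\operatorname{Tr}\big(R_{uu}(U-QMQ^{\mathsf T})\big).\tag{5}$$

One may thus take $U=QMQ^{\mathsf T}$, which gives the conic program of [1, Thm. 2] with controller subspace $\mathcal L$. The partially nested graph used in [1] gives station $k$ at least the outputs in $I(A_k)$. Hence $J^d$ is at least the bound of [1, Cor. 2].

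## IV. An Entropic Convex Relaxation

Let $a$ and $b$ be linear functions of $(\zeta,u)$; subvectors of $y$ are examples. Write $X[a\mid b]$ for the error covariance of the best affine estimate of $a$ from $b$ when $(\zeta,u)$ has second moment matrix $X$. For an ordering $\sigma$, define

$$E_\sigma(X)=\prod_{i=1}^{K+1}\det X\big[y_{b_i}\mid y^{S_{i-1}},u_{S_{i-1}}\big].$$

**Definition 1.** For a family $\mathcal O$ of orderings, $J^e(\mathcal O)$ is the value of (4) with the additional constraints

$$E_\sigma(X)\ge\kappa\qquad\text{for all }\sigma\in\mathcal O.\tag{6}$$

We write $J^e$ when $\mathcal O$ contains all orderings.

The matrix $X[a\mid b]$ is the minimum, in the semidefinite order, of a family of linear functions of $X$. Consequently $\log E_\sigma$ is concave, and $E_\sigma$ is upper semicontinuous. The condition $V\preceq X[a\mid b]$ is a linear matrix inequality by the Schur complement. Each ordering therefore adds at most $K+1$ such inequalities and one convex log-determinant constraint.

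Call $Q$ *implementable* if each $Q_k\zeta$ is an affine function of $(\xi+DQ\zeta)_{I_k}$. This is a rank condition, and it says that an affine policy generates $u=Q\zeta$ in (1).

**Theorem 1 (Entropic Relaxation).** Let Assumption 1 hold.

1. For every family $\mathcal O$, we have $J^d\le J^e(\mathcal O)\le J^*$.
2. Suppose that the cost is strictly convex, $J^d<\infty$, and each station comes first in some ordering in $\mathcal O$. Then (4) has a unique minimizer, with gain $Q^d$. If $Q^d$ is not implementable, then $J^e(\mathcal O)>J^d$.

*Proof.* For a quadratic polynomial $\ell$ in $(\xi,u)$, let $\langle\ell,X\rangle$ be its expectation under the moments $X$. Optimizing the mean and covariance of each factor of a Gaussian test density for $\sigma$ gives

$$\inf_r\,\langle-\log r,X\rangle=\tfrac12\log\big((2\pi e)^nE_\sigma(X)\big).\tag{7}$$

Both sides equal $-\infty$ if an error covariance is singular. Under any admissible policy, Lemma 1 and Jensen's inequality give $\mathbf E[-\log r]\ge h(\xi)$. By (7), its moment matrix satisfies (6). Together with Lemma 2, this proves part 1.

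For part 2, the first term of (5) is strictly convex and coercive in $Q$. Hence (4) has a unique minimizer $X^d$, which is the moment matrix of $u=Q^d\zeta$, and every minimizing sequence converges to it. Suppose that $J^e(\mathcal O)=J^d$. By upper semicontinuity, $X^d$ satisfies (6).

The affine map $\xi\mapsto y=\xi+DQ^d\zeta$ is block triangular with identity diagonal, so each $u_k$ is an affine function of $y$. Choose $\sigma\in\mathcal O$ with $\sigma_1=k$, so that $b_1=I_k$. Suppose that $u_k$ depends on another block, and let $b_i$ be the last such block. Then a nonzero linear form in $y_{b_i}$ is an affine function of $(y^{S_{i-1}},u_k)$. This forces $E_\sigma(X^d)=0$, a contradiction. Thus $Q^d$ is implementable. ∎

Part 2 needs only $K$ orderings, which add polynomially many variables and constraints.

**Corollary 1.** Consider an unconstrained problem satisfying the hypotheses of part 2. Either $Q^d$ is implementable and $J^d=J^e(\mathcal O)=J^*$, or $J^d<J^e(\mathcal O)\le J^*$.

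*Proof.* If $Q^d$ is implementable, the policy that generates it has cost $J^d$. Otherwise Theorem 1 applies. ∎

The sufficiency of implementability for exactness goes back to Chu [3].

**Remark 1 (Witsenhausen's Counterexample).** Let $y_1=x$ and $y_2=x+u_1+w$, with independent $x\sim N(0,s^2)$ and $w\sim N(0,1)$. For Witsenhausen's cost, $J^d=0$. The ordering $(2,1)$ gives

$$\operatorname{Var}(y_2)\,X[x\mid y_2,u_2]\ge s^2.$$

Put $\rho^2=\mathbf Eu_1^2$. Then $\operatorname{Var}(y_2)\le(s+\rho)^2+1$, and the triangle inequality yields

$$\mathbf E(x+u_1-u_2)^2\ge\left(\frac{s}{\sqrt{(s+\rho)^2+1}}-\rho\right)_+^2 .$$

This is the bound of [6].

## V. A Dual Approach via Penalties

The following assumption holds in this section and in the appendices.

**Assumption 2.** The disturbance is Gaussian, the problem is unconstrained, and the cost is strictly convex.

### A. The Best Penalty Bound

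A *penalty* is any Borel function $z(\xi,u)$ that is integrable with mean zero under every admissible policy. Revealing $\xi$ and charging the penalty gives a lower bound on $J^*$. The best such bound is

$$J^p=\sup_z\ \mathbf E\Big[\inf_u\big(c(\xi,u)+z(\xi,u)\big)\Big]\le J^*.\tag{8}$$

The inner infimum is universally measurable and is at most its integrable value at $u=0$, so the expectation is defined. By Lemma 1, every test density gives a penalty

$$z(\xi,u)=\frac{r(\xi+Du,u)}{p(\xi)}-1.\tag{9}$$

Now take $m$ copies of the system, with independent disturbances and additive cost. Station $k$ observes $y_{I_k}$ in all copies and chooses $u_k$ in all copies jointly, as in the vector version of Witsenhausen's problem [6]. Denote the optimal cost and the best penalty bound by $J_m^*$ and $J_m^p$.

**Definition 2.** The system is *serial* if $k\to k+1$ for all $k<K$.

Witsenhausen's counterexample and relay chains are serial. So are controllers that take turns acting on a plant, provided each move affects a measurement available at the next move. All other causal couplings are unrestricted. Systems with simultaneous moves are not serial.

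**Theorem 2 (Limit of Penalty Duality).** Let Assumption 2 hold.

1. For every $m$, we have $mJ^e\le J_m^p\le J_m^*$. The first inequality holds even if only nonnegative combinations of the penalties (9) with Gaussian test densities are allowed.
2. If the system is serial, then
$$\lim_{m\to\infty}\frac{J^p_m}{m}=J^e .$$

Part 1 is proved in Appendix B. Part 2 rests on the following construction, proved in Appendix C. Let $\mathbf P^\gamma$ denote the law of $(\xi,u)$ under $\gamma$.

**Proposition 1.** Let Assumption 2 hold, let the system be serial, and let $\eta>0$. For all large $m$, there are finitely many bounded policies $\gamma$ for the $m$ copies, and real weights $\mu(\gamma)$ summing to one, such that

$$\mathbf P^\mu=\sum_\gamma\mu(\gamma)\,\mathbf P^\gamma$$

is a probability measure with expected cost at most $m(J^e+\eta)$.

The weights may be negative, although the resulting measure is not.

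*Proof of Theorem 2, part 2.* Under $\mathbf P^\mu$, the disturbance has its original law and every penalty has mean zero. Since $\mathbf P^\mu$ is nonnegative,

$$\mathbf E\inf_u(c+z)\le\mathbf E^\mu[c+z]=\mathbf E^\mu c\le m(J^e+\eta).$$

Take the supremum over $z$ and use part 1. ∎

**Remark 2.** The measure $\mathbf P^\mu$ satisfies every linear equation shared by all closed-loop laws. For serial systems, the upper bound $mJ^e+o(m)$ therefore applies to every linear programming relaxation defined by such equations and nonnegativity.

**Remark 3 (Size of the Full Program).** The $K!$ inequalities (6) form a shortest path condition on the subsets of $[K]$. They hold exactly when there are scalars $v_S$, with $v_\emptyset=0$, such that

$$v_{S+k}\le v_S+\log\det X[y_{I_k\setminus I(S)}\mid y^S,u_S]\qquad(k\notin S)$$

and $v_{[K]}+\log\det X[y_{b_{K+1}}\mid y^{[K]},u]\ge\log\kappa$. The full program thus has size $2^K$ times a polynomial in $K$ and the dimensions.

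### B. General Information Structures and the Duality Gap

Any system becomes serial after an arbitrarily weak enlargement of its information. For each $k<K$, give station $k+1$ the extra output $y'_k=w_k+\epsilon u_{k,1}$. Here $u_{k,1}$ is the first entry of $u_k$, and the $w_k$ are new independent standard Gaussian variables. Let $J_m^p(\epsilon)$ be the best penalty bound for $m$ copies of the enlarged system.

**Corollary 2.** Under Assumption 2, for every information structure and every $\epsilon\ne0$, the limit $\lim_mJ_m^p(\epsilon)/m$ exists and is at most $J^e$. It tends to $J^e$ as $\epsilon\to0$.

We do not determine $\lim_mJ_m^p/m$ for a nonserial system without these links.

**Corollary 3 (Failure of Strong Duality).** There is a serial system with three scalar decisions, satisfying Assumption 2, for which

$$J^p_m\le0.21\,m\qquad\text{and}\qquad J_m^*\ge0.23\,m$$

for all large $m$.

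Both corollaries are proved in Appendix D.

## Appendix A: Two Properties of the Gaussian Program

Let $\mathcal X$ be the set of matrices $X\succeq0$ with upper left block $M$. Each determines a gain $Q$ as in (4). By strict convexity, the sublevel sets of $\langle c,X\rangle$ in $\mathcal X$ are compact.

**Lemma 3.** If $X\in\mathcal X$ satisfies (6) for all orderings, then $Q\in\mathcal L$.

*Proof.* Fix $k$. List $A_k$ in increasing order, followed by the other stations in increasing order. Every station then comes after all stations that affect it. Hence

$$X[y_{b_i}\mid y^{S_{i-1}},u_{S_{i-1}}]=X[\xi_{b_i}\mid\xi^{S_{i-1}},u_{S_{i-1}}]\preceq X[\xi_{b_i}\mid\xi^{S_{i-1}}].$$

The determinants on the right multiply to $\det\operatorname{Cov}(\xi)=\kappa$, so (6) forces equality for every $i$. Thus $u_{S_{i-1}}$ is uncorrelated with the innovation $\xi_{b_i}-\mathbf E[\xi_{b_i}\mid\xi^{S_{i-1}}]$. In particular, $u_k$ is uncorrelated with all innovations that come after $A_k$. These span the orthogonal complement of $(1,\xi^{A_k})$ in the span of $\zeta$. ∎

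For positive definite $X\in\mathcal X$, let $G$ be the Gaussian law of $(\xi,u)$ with moments $X$. Under $G$, the residual $\nu=u-Q\zeta$ is independent of $\xi$. With entropies computed under $G$, put

$$a(S,k)=h\big(u_k\mid y^{S+k},u_S\big),\qquad k\notin S.$$

**Lemma 4.** For positive definite $X\in\mathcal X$ and every ordering,

$$\tfrac12\log\frac{E_\sigma(X)}{\kappa}=h(\nu)-\sum_{i=1}^Ka(S_{i-1},\sigma_i).\tag{10}$$

If $Q\in\mathcal L$, both sides vanish for the natural ordering.

*Proof.* We have $h(y,u)=h(\xi,u)=h(\xi)+h(\nu)$. Expanding $h(y,u)$ by the chain rule in the order $y_{b_1},u_{\sigma_1},\dots,y_{b_K},u_{\sigma_K},y_{b_{K+1}}$ gives (10).

If $Q\in\mathcal L$, the pairs $(y^{[k]},u_{[k-1]})$ and $(\xi^{[k]},\nu_{[k-1]})$ determine each other. Therefore $a([k-1],k)=h(\nu_k\mid\nu_{[k-1]})$, and these terms sum to $h(\nu)$. ∎

## Appendix B: Proof of Theorem 2, Part 1

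For a Gaussian test density $r$, the function $\ell_r=\log r(\xi+Du,u)-\log p(\xi)$ is a quadratic polynomial. By (7) and Lemma 3,

$$J^e=\inf\{\langle c,X\rangle:\ X\in\mathcal X,\ \langle\ell_r,X\rangle\le0\text{ for all Gaussian }r\}.$$

Fix $t<J^e$. Every point of the compact set $\{X\in\mathcal X:\langle c,X\rangle\le t\}$ violates one of these constraints. Finitely many of them, say $\ell_1,\dots,\ell_N$, already exclude the whole set.

The function

$$v(s)=\inf\{\langle c,X\rangle:\ X\in\mathcal X,\ \langle\ell_j,X\rangle\le s_j\text{ for all }j\}$$

is convex and nonnegative, with $t\le v(0)<\infty$. Compactness of the sublevel sets makes it lower semicontinuous. By the Fenchel–Moreau theorem,

$$\sup_{\lambda\ge0}\ \inf_{X\in\mathcal X}\Big\langle c+\sum_j\lambda_j\ell_j,\,X\Big\rangle=v(0)\ge t.\tag{11}$$

For any quadratic polynomial $f$,

$$\mathbf E\inf_uf(\xi,u)\ge\inf_{X\in\mathcal X}\langle f,X\rangle.\tag{12}$$

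To see this, minimize over the first $l$ points of a countable dense set of inputs. The minimizer is a bounded Borel function of $\xi$, with moment matrix in $\mathcal X$. Let $l\to\infty$ and use monotone convergence.

The product of $m$ copies of a test density is a test density for the replicated system. Index the copies by $\alpha$. By (9) and $e^x-1\ge x$, the function

$$z=\sum_j\lambda_j\Big(\exp\sum_{\alpha=1}^m\ell_j(\xi_\alpha,u_\alpha)-1\Big)$$

is a penalty and satisfies $z\ge\sum_\alpha\sum_j\lambda_j\ell_j(\xi_\alpha,u_\alpha)$. It follows that

$$J_m^p\ge m\,\mathbf E\inf_u\Big(c+\sum_j\lambda_j\ell_j\Big).$$

By (11) and (12), $J^p_m\ge mt$. Let $t\uparrow J^e$. ∎

## Appendix C: Proof of Proposition 1

*Step 1: Creating slack.* Let $X_0\succ0$ be the moment matrix for which $u$ is standard Gaussian and independent of $\xi$. For this matrix, $h(\nu)=\sum_kh(u_k)$ and $a(S,k)\le h(u_k)$. So $X_0$ is feasible by (10).

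The inequality $a(S,k)\le h(u_k)$ is strict when $k+1\in S$, because $\operatorname{Cov}(y_{I_{k+1}},u_k)=D_{I_{k+1},k}\neq0$. Every ordering other than the natural one places some $k+1$ before $k$. Thus $X_0$ satisfies (6) strictly for all such orderings.

Mix a nearly optimal feasible matrix with a small proportion of $X_0$. By concavity of $\log E_\sigma$, we obtain a feasible $X\succ0$ with $\langle c,X\rangle\le J^e+\eta/3$, and a number $\delta>0$ such that

$$\sum_ia(S_{i-1},\sigma_i)\le h(\nu)-K\delta\quad\text{for every non-natural }\sigma.\tag{13}$$

Fix this $X$ and its Gaussian law $G$. Below, $C$ denotes constants depending only on $X$ and the problem data.

Regard each pair $(S,k)$ with $k\notin S$ as an edge from $S$ to $S+k$. Call the edge *natural* if $S=[k-1]$. Give it weight $a(S,k)$ if it is natural, and $a(S,k)+\delta$ otherwise. Let $f(S)$ be the largest weight of a path from $\emptyset$ to $S$. Then

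$$f(S+k)\ge f(S)+a(S,k)+\delta\quad\text{on non-natural edges},\tag{14}$$

$$f([k])=\sum_{j\le k}a([j-1],j).\tag{15}$$

For (15), extend any path ending at $[k]$ by natural edges to $[K]$. By (13) and Lemma 4, its total weight is at most $h(\nu)$, which is the weight of the natural path.

*Step 2: Discretization.* From now on, $\xi$, $y$ and $u$ comprise all $m$ copies. Fix $\tau,\Delta\in(0,1)$. Let $\bar y$ be $y$ rounded coordinatewise to the grid $\Delta\mathbb Z$. Inputs will take values in the same grid.

Define a probability mass function $g_{S,k}(u_k\mid\bar y^{S+k},u_S)$ as follows. Independently in each copy, sample from the conditional law of $u_k$ given $(y^{S+k},u_S)$ under $G$, with $\bar y$ substituted for $y$. Then round the sample.

Let $\mathcal T_S$ be the set of grid points $(\bar y^S,u_S)$ for which the empirical second moment matrix of $(1,\bar y^S,u_S)$ over the $m$ copies is entrywise within $\tau$ of that of $(1,y^S,u_S)$ under $G$. These sets are finite. Membership in $\mathcal T_{S+k}$ implies membership in $\mathcal T_S$.

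By the mean value theorem, $g_{S,k}$ equals $\Delta^{md_k}$ times the product Gaussian density at some point of the rounding cell. The logarithm of this density, divided by $m$, is a linear function of the empirical moments. At the moments of $G$, it equals $-a(S,k)$. Therefore

$$\Big|\tfrac1m\log g_{S,k}-d_k\log\Delta+a(S,k)\Big|\le C(\tau+\Delta)\quad\text{on }\mathcal T_{S+k}.\tag{16}$$

Let $\mathbf P^\Delta$ be the law obtained by drawing $\xi$ and then drawing $u_1,\dots,u_K$ in closed loop from the kernels $g_{[k-1],k}$. The copies are independent and identically distributed. Without rounding, this procedure generates $G$ in each copy, because $Q\in\mathcal L$ and $\nu$ is independent of $\xi$. If both procedures use the same Gaussian samples, their coordinates differ by at most $C\Delta$.

Put $\varepsilon=\delta/(4K+6)$. Choose $\tau$, and then $\Delta$, so small that:

- the right side of (16) is at most $\varepsilon$;
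- the single-copy moments of $(1,\bar y,u)$ under $\mathbf P^\Delta$ are within $\tau/2$ of those under $G$;
- the expected cost under $\mathbf P^\Delta$ is at most $m(J^e+2\eta/3)$.

These choices do not depend on $m$. By the law of large numbers, $\mathbf P^\Delta(\mathcal T_{[K]})\to1$.

*Step 3: Weights.* Fix $\theta\in(0,1)$ and put $d_S=\sum_{k\in S}d_k$. Define $q_S(\bar y^S,u_S)$ to be zero outside $\mathcal T_S$. On $\mathcal T_S$, set

$$q_S=\begin{cases}\theta^k\prod_{j\le k}g_{[j-1],j},&S=[k]\text{ for some }k\ge0,\\[2pt] \Delta^{md_S}e^{-mf(S)},&\text{otherwise}.\end{cases}$$

In particular, $q_\emptyset=1$. For large $m$, (15) and (16) give

$$\Big|\tfrac1m\log q_S-d_S\log\Delta+f(S)\Big|\le(K+1)\varepsilon\quad\text{on }\mathcal T_S.$$

Combine this with (14) and (16). On every non-natural edge we obtain $q_{S+k}\le e^{-m\delta/2}q_S\,g_{S,k}$ pointwise. On natural edges, $q_{S+k}\le\theta q_S\,g_{S,k}$ by definition. Summing over $u_k$ gives, for all $\bar y$ and $u_S$,

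$$\sum_{u_k}q_{S+k}\le\begin{cases}\theta\,q_S,&(S,k)\text{ natural},\\ e^{-m\delta/2}q_S,&\text{otherwise}.\end{cases}\tag{17}$$

Now define

$$\pi_S(\bar y,u_S)=\sum_{T\supseteq S}(-1)^{|T\setminus S|}\sum_{u_{T\setminus S}}q_T .$$

The term $T=S$ is $q_S$. At most one natural edge leaves $S$, and the corresponding term has magnitude at most $\theta q_S$. Every other $T\supsetneq S$ is reached by a path whose first edge is non-natural: add the largest element of $T\setminus S$ first. By (17), its term has magnitude at most $e^{-m\delta/2}q_S$. Hence, for large $m$,

$$\pi_S\ge\big(1-\theta-2^Ke^{-m\delta/2}\big)q_S\ge0.\tag{18}$$

Also, $\pi_S=0$ outside $\mathcal T_S$.

*Step 4: The signed mixture.* Introduce an extra action symbol $\bot$, which is applied to the plant as the input zero. Let $\gamma_k^\bot$ be the rule that always plays $\bot$.

For $\omega\in\mathcal T_S$ and $k\in S$, define a rule $\gamma_k^\omega$. It plays the value of $u_k$ listed in $\omega$ if $\bar y_{I_k}$ agrees with $\omega$, and plays $\bot$ otherwise. This rule uses only the information of station $k$.

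Write $[\![x]\!]$ for the unit mass at $x$, and define a finitely supported signed measure on policies by

$$\mu=\sum_S\sum_{\omega\in\mathcal T_S}q_S(\omega)\ \bigotimes_{k\in S}\big([\![\gamma_k^\omega]\!]-[\![\gamma_k^\bot]\!]\big)\ \otimes\ \bigotimes_{k\notin S}[\![\gamma_k^\bot]\!].$$

Only $S=\emptyset$ contributes to the total mass, which is therefore one.

Fix $y$, and let $\pi(\cdot\mid y)$ be the image of $\mu$ under $\gamma\mapsto\gamma(y)$. A term whose $\omega$ disagrees with $\bar y^S$ has zero image, since one of its factors becomes $[\![\bot]\!]-[\![\bot]\!]$. Expand the remaining terms. The outcome in which the stations in $S$ play the grid values $u_S$, and all others play $\bot$, receives mass $\pi_S(\bar y,u_S)$. Thus $\pi(\cdot\mid y)\ge0$ by (18).

Let $p_m$ be the density of the $m$ disturbances. By Lemma 1, the mixture $\mathbf P^\mu$ gives $(y,u)$ the density

$$p_m(y-Du)\,\pi(u\mid y)\ge0$$

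with respect to Lebesgue measure in $y$ and counting measure in $u$. It is a probability measure. Its $\xi$-marginal is $p_m$, because this holds for each policy and the weights sum to one.

*Step 5: The cost.* Since $\pi_{[K]}=q_{[K]}$, the part of $\mathbf P^\mu$ on which no station plays $\bot$ equals $\theta^K\mathbf 1_{\mathcal T_{[K]}}\mathbf P^\Delta$. As $c\ge0$, this part contributes at most $m(J^e+2\eta/3)$.

The remaining event has probability $\rho_m\to1-\theta^K$. We have $|u|^2\le Cm$ almost surely, because $\pi_S$ is supported on $\mathcal T_S$. We also have $\mathbf E|\xi|^4\le Cm^2$. By the Cauchy–Schwarz inequality, the remaining event contributes at most $Cm\sqrt{\rho_m}$. Taking $\theta$ close to one makes this less than $m\eta/3$ for all large $m$. ∎

## Appendix D: Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* By Theorem 2, the limit equals the value $J^e(\epsilon)$ of the full program for the enlarged system.

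Take a positive definite feasible $X$ for the original system. Mixing with $X_0$ as in Step 1 shows that such matrices approach the value $J^e$. Extend its Gaussian law by making $w$ independent of $(\xi,u)$. This leaves $\nu$ unchanged, and the extra outputs can only decrease each $a(S,k)$. The extension is feasible by (10). Hence $J^e(\epsilon)\le J^e$.

Conversely, take minimizers for the enlarged systems. Their costs are at most $J^e$, so they are bounded, and $\operatorname{Var}(y'_k)=1+O(\epsilon)$. The determinant of a covariance matrix is at most the product of the determinants of its diagonal blocks. Removing conditioning variables can only increase an error covariance. The submatrices $X_\epsilon$ belonging to $(\zeta,u)$ therefore satisfy

$$E_\sigma(X_\epsilon)\prod_{k<K}\operatorname{Var}(y'_k)\ge\kappa\quad\text{for all }\sigma.$$

By upper semicontinuity and Lemma 3, every limit point as $\epsilon\to0$ is feasible for the original program. Thus $\liminf_{\epsilon\to0}J^e(\epsilon)\ge J^e$. ∎

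*Proof of Corollary 3.* Let $s_2,s_3,w_2,w_3,w_4$ be independent standard Gaussian variables, and put

$$y_2=u_1+w_2,\qquad y_3=\sqrt{99}\,u_1+w_3,\qquad y_4=u_2+w_4 .$$

Station 1 observes $(s_2,s_3)$, station 2 observes $y_2$, and station 3 observes $(y_2,y_3,y_4)$. The system is serial. Its cost is

$$c=\tfrac1{100}u_1^2+(u_2-s_2)^2+(u_3-s_3)^2 .$$

*The penalty bound.* Put $e_2=1/10$ and $e_3=10/901$. Take $u_1=\nu_1$ and $u_k=(1-e_k)s_k+\nu_k$ for $k=2,3$. The $\nu_k$ are centered Gaussian variables, independent of each other and of the disturbance, with variances $9$, $e_2(1-e_2)$ and $e_3(1-e_3)$. Then $\mathbf E(u_k-s_k)^2=e_k$. We have the following estimates.

- For $k=2,3$, the difference $a(S,k)-h(\nu_k)$ is at most $0$ if $1\in S$, and at most $\frac12\log(1/e_k)$ otherwise.
- The difference $a(S,1)-h(\nu_1)$ is always at most $0$. It is at most $-\frac12\log10$ if $2\in S$, and at most $-\frac12\log901$ if $3\in S$.

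Since $1/e_2=10$ and $1/(e_2e_3)=901$, these differences have nonpositive sum along every ordering. By (10), the moment matrix is feasible. Hence $J^e\le0.09+0.1+10/901<0.202$, and Theorem 2 gives $J_m^p\le0.21m$ for large $m$.

*The optimal cost.* We follow Bergmans' converse for the Gaussian broadcast channel [20]. Fix any admissible policy for $m$ copies. Put $x=1+\mathbf E|u_1|^2/m$, and now let $e_k=\mathbf E|u_k-s_k|^2/m$.

The vector $Y=(y_2+\sqrt{99}\,y_3)/100$ equals $u_1$ plus white Gaussian noise of variance $0.01$. The vector $y_2-Y$ is white Gaussian noise of variance $0.99$, independent of $(Y,s_2,s_3)$. The input $u_3$ is a function of $Y$ and independent noise. Data processing and the Gaussian rate-distortion bound give

$$I(s_3;Y\mid s_2)\ge I(s_3;Y)\ge\tfrac m2\log(1/e_3).$$

Write $N(\cdot)=e^{2h(\cdot)/m}/(2\pi e)$ for entropy power. Since $u_1$ is a function of $(s_2,s_3)$, the last display gives $N(Y\mid s_2)\ge0.01/e_3$. The conditional entropy power inequality then gives

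$$N(y_2\mid s_2)\ge N(Y\mid s_2)+0.99\ge0.01/e_3+0.99.$$

We also have $N(y_2)\le x$ and $I(s_2;y_2)\ge\frac m2\log(1/e_2)$. Therefore $e_2\ge(0.99+0.01/e_3)/x$, and the cost per copy is at least

$$\frac{x-1}{100}+\frac{0.99}{x}+\frac{0.01}{xe_3}+e_3\ \ge\ \frac{x-1}{100}+\frac{0.99}{x}+\frac{0.2}{\sqrt x}.$$

For $x\le20$, this is at least $2\sqrt{0.0099}-0.01+0.2/\sqrt{20}>0.23$. For $x\ge20$, the first two terms alone sum to at least $0.2395$. ∎
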